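# Perishable Inventory Systems: Stability of Optimal Policies and Sharp Regret under Censored Demand

Claude

*Autonomous unpublished manuscript*

We study periodic-review perishable inventory systems in which the firm does not know the demand distribution and observes only sales. Zhang, Chao and Shi (2018) obtained regret $O(\sqrt T)$ against the best base-stock policy. We take the optimal age-dependent policy as the benchmark and analyze a single algorithm with no step size and no forced exploration. Its regret is $o(\sqrt T)$ whenever the demand distribution function is Hölder continuous, and it has the optimal order under every polynomial margin condition. For a continuous density that is positive between two newsvendor quantiles, the regret is $(\kappa+o(1))\log T$ with an explicit constant $\kappa$. No policy attains a smaller constant throughout a neighborhood of the true distribution. The analysis rests on a stability result for marginal costs and on error bounds for a hazard estimator under adaptive censoring.

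*Key words:* inventory, perishable products, optimal policy, censored demand, learning algorithms, asymptotic efficiency

## 1. Introduction

A grocer or a blood bank that orders too much must discard stock, and one that orders too little loses sales that it cannot count. The right order depends on the ages of the units on hand. It also depends on a demand distribution that has to be inferred from sales. Zhang et al. (2018) showed how to learn the best order-up-to level, a rule that ignores ages. This paper asks what it costs to learn the best policy of all.

### 1.1. Model, Benchmark, and Objective

We use the model of Zhang et al. (2018). The product lasts $m$ periods, orders arrive at once, the oldest units are issued first, and unmet demand is lost and unobserved. Demands are i.i.d. and continuous.

Their main result (Theorem 2 there) is that a stochastic gradient method, the cycle-update policy, has regret $O(\sqrt T)$ against the best base-stock policy. Their Theorem 3 gives $O(\log T)$ against the same benchmark when a lower bound on the density is known.

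Our benchmark is the least $T$-period cost of a firm that knows the distribution and may use any ordering rule. Even the best base-stock policy can have linear regret against it (Example 1). The objective is to find the exact order of this regret and, for smooth demand, its leading constant.

### 1.2. Main Results and Contributions

**Stability result for optimal policies.** Suppose the firm follows the policy that is optimal for a wrong distribution. Theorem 1 bounds the error in its marginal costs by the error in the distribution function *below the levels that the firm itself stocks*, accumulated until its next stockout. Sales reveal exactly this part of the distribution.

**Learning algorithm and regret analysis.** Our cycle re-solving policy (CRP) estimates the distribution after each stockout and acts optimally for the estimate. We prove the following.

(a) For every Hölder continuous distribution function, and so for every bounded density, the regret is $o(\sqrt T)$ (Theorem 2). This improves both the benchmark and the rate in the main theorem of Zhang et al. (2018).

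(b) Under a margin condition with exponent $\alpha$, the regret is $O(T^{(\alpha-1)/(2\alpha)})$ for $\alpha>1$ and $O(\log T)$ for $\alpha=1$. These orders are optimal, the constants do not depend on $m$, and CRP needs no knowledge of the margin.

(c) For smooth demand, the regret divided by $\log T$ converges to an explicit $\kappa\in(0,\infty)$, and a lower bound for all policies matches this constant (Theorem 3).

There are two costs relative to Zhang et al. (2018). CRP solves a dynamic program at each update. The sharp rates also use Hölder continuity; with continuity alone we prove them up to logarithmic factors.

### 1.3. Relevant Literature

**Perishable inventory systems.** The optimal policy for a known distribution goes back to Nahmias (1975) and Fries (1975). Chen et al. (2014) proved $L^\natural$-convexity of the value function, following the approach of Zipkin (2008) to lost sales. Our Proposition 1 and Lemma EC.1 adapt that known structure. Bu et al. (2023) showed that base-stock policies become optimal in several limiting regimes.

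**Nonparametric algorithms for inventory models.** The closest work is Zhang et al. (2018), from which we take the idea of updating only at stockouts. Hihat et al. (2023) and Pineci and Xu (2026) extended square-root guarantees against fixed target levels beyond i.i.d. demand. For lost sales with lead times, Zhang et al. (2020), Agrawal and Jia (2022) and Lyu et al. (2024) compete with base-stock or capped base-stock policies. Huh et al. (2011) introduced plug-in rules based on survival analysis. Levi et al. (2007) and Han et al. (2026) propagate errors in marginal values through nonperishable models with a one-dimensional state, and Theorem 1 is in the same spirit.

For the newsvendor, Besbes and Muharremoglu (2013) established the logarithmic rate, using the van Trees inequality (Gill and Levit 1995) for the lower bound. Chen and Ma (2024) found the margin-dependent rates for uncensored samples. We are not aware of earlier work that gives the exact margin-dependent order, or the leading constant, against the optimal perishable policy under censoring.

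### 1.4. General Notation

We write $x^\pm$ for positive and negative parts, $\vee$ and $\wedge$ for coordinatewise maximum and minimum, $\mathbf 1$ for the vector of ones, and $\mathbb 1(\cdot)$ for an indicator. For $u\in\mathbb R^m$, let $u_{2:m}=(u_2,\dots,u_m)$. Inventory vectors are measured in the norm
$$\|\Delta\|=\max(0,\Delta_1,\Delta_2,\dots)-\min(0,\Delta_1,\Delta_2,\dots).$$
For a random sequence, $\|\xi\|_{r,T}=(\mathbb E\sum_{t\le T}|\xi_t|^r)^{1/r}$. The symbol $\mathbb E_t$ conditions on everything that precedes the demand of period $t$. A nondecreasing function also denotes its measure, and integrals without limits run over $[0,\bar S]$. The constant $C$ may change from line to line and never depends on $T$.

## 2. Perishable Inventory Systems with Censored Demand

The lifetime is $m\ge2$. The unit holding, lost-sales and outdating costs are $h>0$, $p>0$ and $\theta\ge0$, and $\Gamma:=h+p+\theta$. Demands $D_t\ge 0$ are i.i.d. with finite mean and an unknown continuous distribution function $F$.

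**Assumption 1.** *The firm knows a number $\bar S$ with $\mu:=\mathbb P(D_t>\bar S)>0$.*

We take $\mu<1$, since otherwise the estimator below is exact from the start.

**System dynamics.** The state is $x_t\in\mathbb R^{m-1}$, where $x_{t,j}$ is the stock with at most $j$ periods of life left. The system starts empty. Period $t$ proceeds as follows.

(a) The firm raises total stock to $y_t\in[x_{t,m-1},\bar S]$. We write $u_t=(x_t,y_t)$.

(b) It observes the sales $s_t=y_t\wedge D_t$. The period is a *stockout* if $s_t=y_t$.

(c) The quantity $o_t=(x_{t,1}-D_t)^+$ expires, and the cost is $C_t=h(y_t-D_t)^++p(D_t-y_t)^++\theta o_t$.

(d) The next state is $x_{t+1}=N(u_t,D_t)$, where
$$N_j(u,z)=\max(u_{j+1},u_1,z)-\max(u_1,z).\tag{1}$$

**The benchmark.** Let $\mathrm{OPT}_T$ be the least expected $T$-period cost over all nonanticipating policies that know $F$. The regret of a policy is
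$$\mathcal R_T=\mathbb E\sum_{t\le T}C_t-\mathrm{OPT}_T .$$
Zhang et al. (2018) also assume that the best base-stock level is at most $\bar S$, and then $\mathcal R_T$ is at least the regret in their sense. An optimal policy need never order above the newsvendor level (Nahmias 1975, Fries 1975), so the cap $\bar S$ does not affect the benchmark when $F(\bar S)\ge p/(h+p)$.

**The optimality equation.** For any demand distribution function with $F(\bar S)<1$, continuous or not, consider
$$\begin{aligned}
L(y)&=(h+p)\int(y-z)^+dF(z)-py, & W(v)&=\theta v_1^++V(v_{2:m}-v_1^+\mathbf 1),\\
Q(u)&=L(u_m)+\int W(u-z\mathbf 1)\,dF(z), & V(x)&=\min_{0\le y\le \bar S}Q(x,y).
\end{aligned}\tag{2}$$
Here $V$ is, up to a constant, the cost until the first demand above $\bar S$. The constraint $y\ge x_{m-1}$ is left out on purpose. Let $\bar y$ be the largest minimizer of $L$ on $[0,\bar S]$, and let $\underline y=\bar S\wedge\inf\{z:F(z)\ge p/\Gamma\}$.

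**Proposition 1.** *System (2) has a unique continuous solution with $V(x)=V(x^+)$. All minimizers of $Q(x,\cdot)$ lie in $[\underline y,\bar y]$. If $Y(x)$ is the largest one, the rule $y_t=Y(x_t)$ is feasible from the empty state along every demand path. When $F$ is the true distribution and $A(x,y):=Q(x,y)-V(x)$, every policy satisfies*
$$\Big|\mathcal R_T-\mathbb E\sum_{t\le T}A(u_t)\Big|\le\theta\bar S.\tag{3}$$

The *clairvoyant system* follows the true rule $Y$ and faces the same demands as the firm. Its variables carry a star. Every demand above $\bar S$ empties it, so it has a unique stationary law. Let $X$ be a stationary state and $D$ an independent demand. The tail of the clairvoyant's sales is
$$G(z)=\mathbb P\big(Y(X)\wedge D\ge z\big).$$

**Example 1.** Let $m=2$, $\theta>0$, $D$ be uniform on $[0,1]$, and $p/(h+p)<\bar S<1$. Put $v=V-V(0)$, so that $0\le v(x)\le\theta x^2/2$ by (2). A base-stock policy with level $S$ visits the state $0$, and every neighborhood of the state $S$, with positive frequency. Its regret is therefore linear unless $A(0,S)=A(S,S)=0$. The right derivative of $Q(S,\cdot)$ at $S$ is $L'(S)$, which forces $S\ge\bar y$. The derivative of $Q(0,\cdot)$ is $L'+v$, which then forces $v=0$ on $[0,\bar y]$. But in that case (2) gives $v(x)=\theta x^2/2$ there. So every base-stock policy has linear regret. □

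## 3. Stability of Optimal Policies

Let $\hat F$ and $F$ be two distribution functions as in (2), with $F$ continuous. Hats mark the solution for $\hat F$. Since $\hat Q$ need not be differentiable, we compare marginal costs through the slope
$$\mathrm{sl}(\phi;u)=\limsup_{u'\to u}\frac{(\phi(u')-\phi(u))^+}{\|u'-u\|},\qquad g(x):=\mathrm{sl}\big(\hat Q-Q;(x,\hat Y(x))\big).$$

**Theorem 1.** *We have $g\le2\Gamma$. Let $x$ be a state with $x_{m-1}\le y:=\hat Y(x)$, let $u=(x,y)$, and let $e$ be the distance from $y$ to the set of minimizers of $Q(x,\cdot)$. Then $A(u)\le g(x)\,e$, and*
$$g(x)\le\Gamma\sup_{z\le y}|\hat F(z)-F(z)|+\int_{[0,y)}g(N(u,z))\,dF(z).\tag{4}$$

The recursion follows the trajectory of the wrong policy. It never refers to the levels that the clairvoyant would stock, and for this reason no optimism or exploration is needed.

## 4. Nonparametric Algorithm: Cycle Re-solving Policy (CRP)

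Let $\Lambda=-\log(1-F)$ be the cumulative hazard on $[0,\bar S]$, and let $R_t(z)=\#\{i<t:s_i\ge z\}$. A cycle ends at each stockout, so every cycle starts with an empty system. CRP uses the Nelson–Aalen estimator (Aalen 1978).

**Algorithm 1** (Cycle Re-solving Policy)

*Initialization.* Start a cycle in period 1.

*Main Step.* When a cycle starts in period $\tau$, do the following.

1. For $z\in[0,\bar S]$, set
$$\hat\Lambda(z)=\sum_{i<\tau}\frac{\mathbb 1(s_i<y_i,\ s_i\le z)}{R_\tau(s_i)},\qquad \hat F(z)=1-e^{-\hat\Lambda(z)}.$$
2. Solve (2) for $\hat F$.
3. Order up to $y_t=\hat Y(x_t)$ until a stockout occurs. Start a new cycle in the next period.

By Proposition 1, these levels are always attainable.

## 5. Performance Analysis of CRP

**Assumption 2.** *There are $H,\gamma>0$ such that $F(z')-F(z)\le H(z'-z)^\gamma$ for $0\le z<z'\le\bar S$.*

We say that $F$ has *margin $\alpha\ge1$* if, for some $\lambda,\zeta>0$,
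$$F(z')-F(z)\ge\lambda(z'-z)^\alpha\quad\text{for all }z<z'\text{ in }[\underline y-\zeta,\bar y+\zeta]\cap[0,\bar S].$$
A density that is bounded below near $[\underline y,\bar y]$ gives margin 1.

**Theorem 2.** *Under Assumptions 1 and 2, the regret of CRP satisfies the following.*

*(a) $\mathcal R_T=o(\sqrt T)$.*

*(b) If $F$ has margin $\alpha>1$, then $\mathcal R_T\le K_1T^{(\alpha-1)/(2\alpha)}$ for all $T\ge1$.*

*(c) If $F$ has margin 1, then $\mathcal R_T\le K_2\log T$ for all $T\ge2$.*

*The constants are locally bounded functions of $h,p,\theta,\bar S,\mu,H,\gamma,\lambda,\zeta,\alpha$. They do not depend on $m$.*

The exponent in (b) cannot be lowered, and (a) cannot be made uniform in $F$.

**Proposition 2.** *Fix $m\ge2$, the costs, $\bar S$ and $\alpha>1$. For all large $T$ and every policy, some $F$ satisfying Assumptions 1 and 2 with margin $\alpha$, with parameters independent of $T$, gives $\mathcal R_T\ge T^{(\alpha-1)/(2\alpha)}/C$. Without the margin requirement, some such $F$ gives $\mathcal R_T\ge\sqrt T/C$.*

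### 5.1. Estimation under Adaptive Censoring

Let $\tau(t)$ be the start of the cycle containing period $t$, and let $\hat\Lambda_t,\hat F_t$ be the estimates in force. For a set $E$, define
$$\epsilon_t(E)=\sup_I|(\hat\Lambda_t-\Lambda)(E\cap I)|,$$
where $I$ ranges over subintervals of $[0,y_t]$. Then $\epsilon_t:=\epsilon_t([0,\bar S])$ bounds the supremum in (4).

**Proposition 3.** *Under Assumption 1, CRP satisfies the following.*

*(a) $\|\epsilon\|_{2,T}^2=O(\log^4T)$.*

*(b) Under Assumption 2, $\|\epsilon\|_{r,T}^r=O(T^{1-r/2})$ for $1<r<2$.*

*(c) Under Assumption 2 and margin 1, every interval $E$ satisfies*
$$\|\epsilon(E)\|_{2,T}^2\le C\,\Lambda(E\cap\{G>0\})\log T+o(\log T),$$
*where $C$ depends only on $\mu$.*

There are two difficulties. The censoring levels depend on past estimation errors, and the highest levels may be visited very rarely. We therefore argue in two passes. Part (a) uses nothing about how the levels are chosen. Through Theorem 1, it shows that CRP stays close to the clairvoyant system. The counts $R_t(z)$ are then of order $tG(z)$ outside a small set, and this removes the extra logarithms.

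**Remark 1.** The first pass does not use Assumption 2. For every continuous $F$ it gives $\mathcal R_T=O(\sqrt T\log^2T)$, and $O(\log^4T)$ under margin 1.

## 6. The Exact Constant in the Strongly Convex Case

**Assumption 3.** *$F(\bar S)>p/(h+p)$, and $F$ has a density $f$ that is continuous on $(-\infty,\bar S]$ and positive on $[\underline y,\bar y]$.*

This implies Assumption 2 and margin 1. It requires $f(0)=0$. The density conditions hold for lognormal demand, and for gamma and Weibull demand with shape above one.

For continuous $\beta:[0,\bar S]\to\mathbb R^n$ and small $a\in\mathbb R^n$, let $F_a$ have hazard measure $(1+a\cdot\beta)\,d\Lambda$ on $[0,\bar S]$ and the same conditional law as $F$ above $\bar S$. A subscript $a$ marks quantities computed from $F_a$.

**Proposition 4.** *Under Assumptions 1 and 3, $\nabla V_a$, $\nabla Q_a$ and $Y_a$ are jointly continuously differentiable in $a$ and their arguments, for small $a$ and coordinates at most $\bar S$. The curvature $q(x):=\partial_y^2Q(x,Y(x))$ is positive, and*
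$$\nabla_aY_a(x)\big|_{a=0}=\int\psi(x,z)\,\beta(z)\,d\Lambda(z),\tag{5}$$
*where $\psi$ is the bounded function in (6).*

The function $\psi$ is found by following one marginal unit. Given $u,\Delta\in\mathbb R^m$ and a demand $z$, let $\Delta^z=\Delta_{2:m}-\mathbb 1(z<u_1)\Delta_1\mathbf 1$ and
$$\chi(u,\Delta,z)=(h+p)\mathbb 1(z<u_m)\Delta_m+\theta\,\mathbb 1(z<u_1)\Delta_1+\nabla V(N(u,z))\cdot\Delta^z .$$
Run the rule $Y$ and the recursion (1) from $x$ through the first period $\sigma$ with demand above $\bar S$. Set
$$\Delta_{(1)}=(0,\dots,0,1),\qquad \Delta_{(t+1)}=\big(\Delta_{(t)}^{D_t},\ \nabla Y(x_{t+1})\cdot\Delta_{(t)}^{D_t}\big).$$
Then
$$\psi(x,z)=-\frac1{q(x)}\,\mathbb E\sum_{t\le\sigma}\int_{(z,\infty)}\big[\chi(u_t,\Delta_{(t)},z)-\chi(u_t,\Delta_{(t)},z')\big]\,dF(z').\tag{6}$$
The constant is
$$\kappa(F)=\frac12\,\mathbb E\left[q(X)\int_{\{G>0\}}\frac{\psi(X,z)^2}{G(z)}\,d\Lambda(z)\right].\tag{7}$$
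Let $\mathcal N_\eta(F)$ be the set of distributions $F'$ that satisfy Assumptions 1 and 3 and $|dF'/dF-1|\le\eta$.

**Theorem 3.** *Under Assumptions 1 and 3, $0<\kappa(F)<\infty$, and the following hold.*

*(a) CRP satisfies $\lim_{T\to\infty}\mathcal R_T/\log T=\kappa(F)$.*

*(b) For every $\eta>0$ and every policy based on sales, possibly randomized and dependent on $T$,*
$$\sup_{F'\in\mathcal N_\eta(F)}\ \limsup_{T\to\infty}\frac{\mathcal R_T(F')}{\log T}\ge\kappa(F).$$

Thus, on any set of such distributions that is open for these neighborhoods, the best worst-case constant is the supremum of $\kappa$, and CRP attains it. In (7), $\psi$ is the effect of the hazard at $z$ on the optimal order, and $G(z)$ is the rate at which that hazard is observed.

**Remark 2.** For $\theta=0$ we have $Y\equiv\bar y$, and (7) reduces to $hp/\big(2(h+p)f(\bar y)\big)$. This is the constant of the sample quantile in the uncensored newsvendor problem.

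## 7. Concluding Remarks

Learning the optimal perishable policy from sales has the same order of regret as learning a newsvendor quantile from uncensored demand. For smooth demand, a plug-in rule is optimal down to the constant.

Three questions remain. Our results are statistical, and we make no claim that (2) can be solved quickly for long lifetimes. We do not know whether Assumption 2 can be dropped from Theorem 2. Finally, with a positive lead time a stockout no longer empties the system, so the re-solving times would have to be chosen differently.

---

# Electronic Companion

## Proof of Proposition 1

Let $x_j^\uparrow=\max(0,x_1,\dots,x_j)$. Call a function $\phi$ on $\mathbb R^n$ *admissible* if:

(i) it is convex, and $(x,z)\mapsto\phi(x-z\mathbf 1)$ is submodular;

(ii) it is nondecreasing, and $\phi(x+r\mathbf 1)\le\phi(x)+\theta r$ for $r\ge0$;

(iii) $\phi(x)=\phi(x^\uparrow)$.

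We use the fact that minimizing a submodular function over some of its variables, subject to a sublattice constraint, preserves submodularity (Topkis 1998, Theorem 2.7.6).

Suppose $V$ is admissible. By (ii),
$$W(v)=\min\{\theta o+V(x):\ o\ge0,\ o\ge v_1,\ x\ge v_{2:m}-o\mathbf 1\},\tag{EC.1}$$
so $W$ is convex and satisfies (ii). Also $W(v-z\mathbf 1)$ is the minimum of $\theta(w-z)+V(v_{2:m}-w\mathbf 1)$ over $w\ge z\vee v_1$, which gives (i). Property (iii) follows from $(v_{2:m}-v_1^+\mathbf 1)^\uparrow=v^\uparrow_{2:m}-v_1^\uparrow\mathbf 1$. So $W$ is admissible, and
$$W(u-z\mathbf 1)=\theta(u_1-z)^++V(N(u,z)).\tag{EC.2}$$

Since $(u-z\mathbf 1)^\uparrow=(u^\uparrow-z\mathbf 1)^+$ for $z\ge0$, the function $Q-L$ is admissible. As $L$ is convex, $Q$ satisfies (i). Hence $\min_yQ$ is admissible; for (i), minimize $Q((x,y')-z\mathbf 1)$ over $y'$ on the sublattice $0\le y'-z\le\bar S$.

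By (EC.2), the map $V\mapsto\min_yQ$ contracts the supremum norm on every cube $[0,B]^{m-1}$, $B\ge\bar S$, by the factor $F(\bar S)$. Its iterates from zero therefore converge to the unique solution, which is admissible.

Above $\bar y$, $L$ is strictly increasing and $Q-L$ is nondecreasing. Since $W(u-z\mathbf 1)$ depends on $y$ only through $(y-z)^+$, the right derivative of $Q(x,\cdot)$ is at most $\Gamma F(y)-p$, which is negative below $\underline y$. So all minimizers lie in $[\underline y,\bar y]$. If $x_{m-1}\le\bar y$, then (iii) shows that $Q(x,\cdot)$ is nonincreasing on $[0,x_{m-1}]$. Thus $x_{m-1}\le Y(x)\le\bar y$, and feasibility follows by induction.

A demand above $\bar S$ empties the system with no outdating. Hence $Q(u_t)+\mu V(0)=\mathbb E_t[C_t-pD_t+V(x_{t+1})]$. Summing gives, for every policy,
$$\mathbb E\sum_{t\le T}(C_t-pD_t)=T\mu V(0)+\mathbb E\sum_{t\le T}A(u_t)-\mathbb E[V(x_{T+1})-V(0)].\tag{EC.3}$$
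The last expectation lies in $[0,\theta\bar S]$. Since $A\ge0$, with equality under $Y$, (3) follows. **Q.E.D.**

## Proof of Theorem 1

**Lemma EC.1.** *(a) $\|N(u',z)-N(u,z)\|\le\|u'-u\|$.*

*(b) For all $x,x'$ and $y\in[0,\bar S]$, there is $y'\in[0,\bar S]$ with*
$$\|(x',y')-(x,y)\|=\|x'-x\|,\qquad Q(x',y')-Q(x,y)\le V(x')-V(x).$$
*In particular, if $y$ is a minimizer at $x$, then $y'$ is one at $x'$. The same holds for every iterate of (2).*

*Proof.* (a) When $u$ is replaced by $u'$, each maximum in (1) changes by an amount in the convex hull of $0$ and the coordinates of $u'-u$. This interval has length $\|u'-u\|$. So $0$ and all coordinates of $N(u',z)-N(u,z)$ lie in one translate of it.

(b) Property (i), applied to the points $(u,0)$ and $(u'+r\mathbf 1,r)$ with $r\ge0$, gives
$$Q(u)+Q(u')\ge Q((u-r\mathbf 1)\vee u')+Q(u\wedge(u'+r\mathbf 1)).$$
Let $r_\pm=\max_j(x'_j-x_j)^\pm$ and $w=Y(x')$. Let $y'$ be the projection of $w$ onto $[y-r_-,y+r_+]$, so that the norm identity holds. If $y'=w$, the claim follows from $Q(x,y)\ge V(x)$. If $w>y+r_+$, take $u=(x',w)$, $u'=(x,y)$ and $r=r_+$ to obtain
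$$V(x')+Q(x,y)\ge Q(x,w-r_+)+Q(x',y')\ge V(x)+Q(x',y').$$
If $w<y-r_-$, exchange $u$ and $u'$ and take $r=r_-$. **Q.E.D.**

For a difference of finite convex functions, the slope is the largest directional derivative over $\|\Delta\|\le1$. Put $U(v)=(h+p)v_m^++W(v)$, so that $Q(u)=-pu_m+\int U(u-z\mathbf 1)\,dF(z)$. The functions $U$ and $\hat U$ are $\Gamma$-Lipschitz, so $g\le2\Gamma$.

The derivative of $\hat Q(x,\cdot)$ at $y$ in any feasible direction is nonnegative. That of $Q(x,\cdot)$ is therefore at least $-g(x)$, and convexity gives $A(u)\le g(x)e$.

To prove (4), use (EC.2) to write
$$(\hat Q-Q)(u)=\int\hat U(u-z\mathbf 1)\,d(\hat F-F)(z)+\int(\hat V-V)(N(u,z))\,dF(z).\tag{EC.4}$$

*The first term.* Directional derivatives satisfy
$$\hat U'(v;\Delta)=\hat U'(v;\Delta^+)+\hat U'(v;-\Delta^-).$$
Sublinearity gives "$\le$" and submodularity gives "$\ge$". Consider the two functions $z\mapsto\pm\hat U'(u-z\mathbf 1;\pm\Delta^\pm)$. By (i) they are nonincreasing, and by (ii) they take values in $[0,\Gamma\max_j\Delta_j^\pm]$. They vanish for $z>y$, because $\hat U$ is constant on the negative orthant.

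Their superlevel sets are thus initial segments of $[0,y]$. Integrating over these level sets bounds the directional derivative of the first term by $\Gamma\|\Delta\|\sup_{z\le y}|\hat F(z)-F(z)|$.

*The second term.* At any point $x$, Lemma EC.1(b) with $y=\hat Y(x)$ gives
$$(\hat V-V)(x')-(\hat V-V)(x)\le(\hat Q-Q)(x',y')-(\hat Q-Q)(x,y).$$
Hence $\mathrm{sl}(\hat V-V;\cdot)\le g$ everywhere. By Lemma EC.1(a), the second integrand in (EC.4) has slope at most $g(N(u,z))$ at $u$. It is locally constant when $z>y$. Its difference quotients are bounded and $F$ has no atom at $y$, so Fatou's lemma gives (4). **Q.E.D.**

## Proof of Proposition 3

Define the signed measures
$$\nu_t(dz)=\mathbb 1(s_t<y_t)\,\delta_{s_t}(dz)-\mathbb 1(z\le s_t)\,\Lambda(dz),\qquad M_t=\sum_{i<t}\nu_i ,$$
where $\delta_s$ is the unit mass at $s$. As $z$ increases, $\nu_t([0,z])$ is a counting process minus its continuous compensator. In particular, for bounded $\phi,\phi'$,
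$$\mathbb E_t\nu_t(\phi)=0,\qquad\mathbb E_t[\nu_t(\phi)\nu_t(\phi')]=\int_0^{y_t}\phi\phi'\,dF.\tag{EC.5}$$
For $k\ge0$, let
$$M_k^*(E)=\sup_t\Big|\sum_{i<t}\nu_i\big(E\cap\{R_i<2^{k+1}\}\big)\Big|,\qquad O_k(E)=\sup_{I\text{ interval}}M_k^*(E\cap I).$$

The next lemma uses dyadic chaining, in the manner of Rademacher and Menshov.

**Lemma EC.2.** *Let $E$ be a fixed Borel set and $v=2^{k+1}\Lambda(E)$.*

*(a) $\mathbb E\,O_k(E)^2\le Cv$ and $\mathbb E\,O_k(E)^4\le C(v^2+v)$.*

*(b) There is a random variable $\Psi$ with $\|\Psi\|_{L^2}\le C(k+1)^2(v+\sqrt v)$ such that $\sum_iM_k^*(E\cap I_i)^2\le n\Psi$ whenever the intervals $I_i$ cover no point more than $n$ times.*

*Proof.* Concatenate the periods. The sum defining $M^*_k(E)$ then samples a compensated counting process. Its compensator is at most $v$, since each $z$ is counted at most $2^{k+1}$ times. Its quadratic variation is the count, whose second moment is at most $2v+2v^2$. The Doob and Burkholder–Davis–Gundy inequalities give
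$$\mathbb E M_k^*(E)^2\le4v,\qquad\mathbb E M_k^*(E)^4\le C(v^2+v).\tag{EC.6}$$
Let the measure $\bar M$ be the total count plus the total compensator. Then $M_k^*(E)\le\bar M(E)\le M_k^*(E)+2v$. If $v\le1$, both claims follow, with $\Psi=\bar M(E)^2$.

If $v>1$, let $j_0=\lceil\log_2v\rceil\le C(k+1)$. Take nested partitions $\mathcal P_0,\dots,\mathcal P_{j_0}$ of $E$, where $\mathcal P_j$ has $2^j$ consecutive pieces of equal $\Lambda$-mass. Any $E\cap I$ is a disjoint union of at most two pieces from each $\mathcal P_j$ and at most two subsets of pieces of $\mathcal P_{j_0}$. By (EC.6),
$$\|M_k^*(P)\|_{L^4}\le C(2^{-j}v)^{1/2}\qquad\text{for }P\in\mathcal P_j,$$
and $\bar M(P)$ obeys the same bound for $P\in\mathcal P_{j_0}$. The maximum over $\mathcal P_j$ therefore has $L^4$ norm at most $C2^{-j/4}\sqrt v$. Summing over $j$ gives (a).

For (b), the Cauchy–Schwarz inequality allows the choice
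$$\Psi=(2j_0+4)\Big[\sum_{j\le j_0}\sum_{P\in\mathcal P_j}M_k^*(P)^2+\sum_{P\in\mathcal P_{j_0}}\bar M(P)^2\Big].$$
Indeed, each whole piece is used at most $n$ times, and $\sum_i\bar M(P\cap I_i)^2\le n\bar M(P)^2$. **Q.E.D.**

Let $\mathcal S$ be the set of stockout periods. Each period is a stockout with conditional probability at least $\mu$. So for $\xi_t\ge0$ determined before $D_t$,
$$\mathbb E\sum_{t\le T}\xi_t\le\mu^{-1}\,\mathbb E\sum_{t\le T,\,t\in\mathcal S}\xi_t.\tag{EC.7}$$

Split $[0,y_t]$ into the intervals $I_{k,t}$ on which $2^k\le R_{\tau(t)}<2^{k+1}$, and the interval $I_{-1,t}$ on which $R_{\tau(t)}=0$. On $I_{k,t}$ with $k\ge0$, we have $d(\hat\Lambda_t-\Lambda)=dM_{\tau(t)}/R_{\tau(t)}$. The weight $1/R_{\tau(t)}$ is monotone, so integrating over its level sets gives
$$\epsilon_t(E)\le\Lambda(E\cap I_{-1,t})+\sum_{k\ge0}2^{-k}\sup_{I\subseteq I_{k,t}}M_k^*(E\cap I).\tag{EC.8}$$

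**Lemma EC.3.** *For a fixed Borel set $E$ and $k_0\ge0$,*
$$\Big\|\sum_{t\in\mathcal S}\epsilon_t\big(E\cap\{R_{\tau(t)}<2^{k_0+1}\}\big)^2\Big\|_{L^2}\le C\sqrt{\Lambda(E)}\,(k_0+1)^4.$$

*Proof.* A stockout in period $t$ raises the count at every point of $[0,y_t]$ and triggers an update. So the intervals $I_{k,t}$, $t\in\mathcal S$, cover no point more than $2^k$ times, and the $I_{-1,t}$ are disjoint. Take the root of the sum of squares over $\mathcal S$ in (EC.8). The first term contributes at most $\Lambda(E)$. By Lemma EC.2(b), the $k$-th term contributes at most $(2^{-k}\Psi)^{1/2}$, whose $L^4$ norm is at most $C(k+1)\Lambda(E)^{1/4}$. Sum over $k\le k_0$ and square. **Q.E.D.**

Part (a) of the proposition follows from (EC.7) and Lemma EC.3 with $k_0=\lceil\log_2T\rceil$.

Before the second pass, we convert estimation error into regret. Let $e_t$ be the distance from $y_t$ to the minimizers of $Q(x_t,\cdot)$, and let $\mathcal A_T=\mathbb E\sum_{t\le T}A(u_t)$.

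**Lemma EC.4.** *For $1<r\le2$, CRP satisfies $\mathcal A_T\le C(1+\|\epsilon\|_{r,T})\,\|e\|_{r/(r-1),T}$. Under margin $\alpha$,*
$$A(x,y)\ge|y-Y(x)|^{\alpha+1}/C,\tag{EC.9}$$
*and $\mathcal A_T\le C(1+\|\epsilon\|_{r,T}^r)$ with $r=1+1/\alpha$.*

*Proof.* Let $g_t$ be the slope of Theorem 1 at $x_t$ for the pair $(\hat F_t,F)$. The estimate changes only at stockouts, so
$$g_t\le\Gamma\epsilon_t+\mathbb E_t[g_{t+1}\mathbb 1(D_t<y_t)]\le\Gamma\epsilon_t+(1-\mu)^{1-1/r}(\mathbb E_tg_{t+1}^r)^{1/r}.\tag{EC.10}$$
Taking norms and using $g_{T+1}\le2\Gamma$ gives $\|g\|_{r,T}\le C(1+\|\epsilon\|_{r,T})$. Now apply Hölder's inequality to $A(u_t)\le g_te_t$.

Since $Q(x,\cdot)-L$ is convex and $Y(x)$ is a minimizer,
$$A(x,y)\ge(h+p)\int_{Y(x)}^y\big(F(z)-F(Y(x))\big)\,dz.$$
The integral is at least $\lambda(|y-Y(x)|\wedge\zeta)^{\alpha+1}/(\alpha+1)$, and $|y-Y(x)|\le\bar S$. This gives (EC.9). Substituting $\|e\|_{\alpha+1,T}\le C\mathcal A_T^{1/(\alpha+1)}$ in the first claim gives the last. **Q.E.D.**

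With part (a), this yields $\mathcal A_T=O(\sqrt T\log^2T)$, and $O(\log^4T)$ under margin 1. This proves Remark 1.

We now prove (b) and (c). By monotonicity in $T$, we may take $T=2^\ell$.

**Step 1: CRP is rarely far from the clairvoyant system.** Let the superscript "mid" denote the average of the two systems. The constraints in (EC.1) are convex, so
$$V(x_t^{\rm mid})+\mu V(0)\le L(y_t^{\rm mid})+\mathbb E_t[\theta o_t^{\rm mid}+V(x_{t+1}^{\rm mid})].$$
Summing, and comparing with (EC.3) for both systems, gives
$$\mathbb E\sum_{t\le T}\Big[\tfrac12L(y_t)+\tfrac12L(y_t^*)-L(y_t^{\rm mid})\Big]\le\tfrac12\mathcal A_T+\theta\bar S.$$
The bracket equals $\frac{h+p}2\int(|z-y_t|\wedge|z-y_t^*|)\,dF(z)$, taken over the interval between $y_t$ and $y_t^*$.

Divide $[0,\bar S]$ into $K=\ell^{10}$ cells $[z_{n-1},z_n)$ of equal $\Lambda$-mass, closing the last one. Let $Z$ count the periods $t\le T$ in which a whole cell lies between $y_t$ and $y_t^*$. A cell has $F$-mass at least $1/(CK)$. By Assumption 2, the bracket is then at least $K^{-1-1/\gamma}/C$ in each such period. Hence
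$$n_0:=\ell^{22}(1+\mathbb EZ)$$
is at most $\sqrt T$ times a polynomial in $\ell$. Under margin 1 it is at most a polynomial in $\ell$.

**Step 2: the counts.** Two copies of the clairvoyant system merge at the first demand above $\bar S$. Given the past before $D_{t'}$, the law of $(u_t^*,D_t)$ is therefore within $(1-\mu)^{t-t'}$ of stationarity in total variation. The variables $\mathbb 1(s_t^*\ge z)-G(z)$ thus have mean absolute value at most $2G(z)+(1-\mu)^{t-1}$. Summing their cross moments gives
$$\mathbb E\big(R^*_{t+1}(z)-tG(z)\big)^2\le C(tG(z)+1).\tag{EC.11}$$

Let $\mathcal E$ be the event that $Z\le n_0$ and
$$|R^*_{2^i+1}(z_n)-2^iG(z_n)|\le2^{i-1}G(z_n)+n_0\qquad\text{for all }i\le\ell,\ n\le K.$$
The Markov and Chebyshev inequalities give $\mathbb P(\mathcal E^c)\le\ell^{-22}+CK\ell/n_0=O(\ell^{-11})$.

Put $\tilde G=G\vee2^{-\ell}$. Call cell $n$ *regular* if $1<n<K$ and $\tilde G(z_{n-2})\le2\tilde G(z_{n+1})$. At most $3\ell+2$ cells are irregular. For $0\le j\le\ell$, let $B_j$ be the union of the regular cells with $2^{-j-1}<\tilde G(z_{n+1})\le2^{-j}$. These sets are deterministic and are ordered from left to right.

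For $z$ in a regular cell $n$, the definition of $Z$ gives
$$R_t^*(z_{n+1})-Z\le R_t(z)\le R_t^*(z_{n-2})+Z.$$
So on $\mathcal E$, for $z\in B_j$, $i<\ell$ and $2^i<t\le2^{i+1}+1$,
$$2^{i-j-2}-3n_0\le R_t(z)\le6\cdot2^{i-j}+2n_0.$$

Let *epoch $i$* consist of the cycles that start in $(2^i,2^{i+1}]$. Call $j$ *mature* in epoch $i$ if $2^{i-j}\ge24n_0$. For mature $j$, we have $G>0$ and $2^{i-j-3}\le R_t<2^{i-j+3}$ on $B_j$. For immature $j$, we have $R_t\le146n_0$ on $B_j$.

**Step 3: summing the errors.** Fix an interval $E$. By (EC.7), it suffices to sum over stockouts up to $T$, of which each cycle has at most one. The first cycle contributes a constant.

By Lemma EC.3, the irregular cells contribute $O(\ell^4\sqrt{\ell/K})=o(1)$ to the expected sum of squares. By the same lemma and the Cauchy–Schwarz inequality, $\mathcal E^c$ contributes $O(\ell^4\ell^{-11/2})=o(1)$. On $\mathcal E$, two parts remain.

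*Immature sets.* In each epoch, their union is the intersection of $\bigcup_jB_j$ with an interval on which the counts are at most $146n_0$. By Lemma EC.3, their expected sum of squares is $O(\log^4n_0)$. While $j$ is immature, at most $146n_0+1$ stockout levels reach $B_j$. So this part is nonzero for only $O(\ell n_0)$ stockouts.

*Mature sets.* In epoch $i$, (EC.8) bounds the error on $E\cap B_j$ by
$$\xi_{ij}=\sum_{|k-(i-j)|\le3}2^{-k}O_k(E\cap B_j).$$
Lemma EC.2(a) gives $\mathbb E\xi_{ij}^2\le C2^{j-i}\Lambda(E\cap B_j)$. At most $2^{i-j+3}$ stockout levels of the epoch reach $B_j$. Group the stockouts by the last mature set that they reach. The sum of squares over the epoch is then at most
$$\sum_{j'}2^{i-j'+3}\Big(\sum_{j\le j'}\xi_{ij}\Big)^2\le C\sum_j2^{i-j}\xi_{ij}^2 .$$
Here all indices are mature, and we used the Cauchy–Schwarz inequality with weights $2^{(j-j')/2}$. The expectation is at most $C\Lambda(E\cap\{G>0\})$.

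Adding the $\ell$ epochs proves (c), because $\log^4n_0=o(\ell)$ under margin 1. For (b), take $E=[0,\bar S]$ and apply Hölder's inequality to each part:
$$\|\epsilon\|_{r,T}^r\le C\sum_{i<\ell}2^{i(1-r/2)}+C(\ell n_0)^{1-r/2}\log^{2r}n_0+o(T^{1-r/2})=O(T^{1-r/2}).$$
**Q.E.D.**

## Proof of Theorem 2

Parts (b) and (c) follow from (3), Lemma EC.4 and Proposition 3. The constants in those proofs involve only the listed parameters.

For (a), Lemma EC.1(b) shows that the distance from $y$ to the minimizers of $Q(x,\cdot)$ is continuous in $(x,y)$. By compactness, $A$ is bounded away from zero wherever this distance is at least a given positive number. Since $\mathcal A_T=o(T)$, it follows that $\|e\|_{3,T}=o(T^{1/3})$. Proposition 3(b) gives $\|\epsilon\|_{3/2,T}=O(T^{1/6})$. Lemma EC.4 with $r=3/2$ then gives $\mathcal A_T=o(\sqrt T)$. **Q.E.D.**

## Proof of Proposition 2

We use the standard two-point argument. If demand is at least $\bar S/2$, nothing outdates, and the regret equals $\sum_t\mathbb E[L(y_t)-\min L]$.

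Rescale $[\bar S/2,\bar S]$ to $[0,1]$. Put $\rho=p/(h+p)$ and $b=\min(\rho,1-\rho)/2$. On $[1/4,3/4]$ let
$$F_\pm(z)=\rho+b\,\mathrm{sgn}(z-\tfrac12)\,|z-\tfrac12|^\alpha\pm a,\qquad a=c/\sqrt T.$$
Interpolate linearly to $F_\pm(0)=0$ and $F_\pm(1)=(1+\rho)/2$, and use a common tail. For large $T$, both distributions satisfy the assumptions with fixed parameters.

Their Kullback–Leibler divergence is $O(a^2)$. For small $c$, the laws of $T$ uncensored demands are thus within $1/2$ in total variation. So in each period, $y_t$ is on the wrong side of $1/2$ with probability at least $1/4$, on average over the two signs. Such a level costs at least $a^{1+1/\alpha}/C$ above $\min L$. Summing over periods gives the first bound.

With $b=0$, a level on the wrong side costs at least $a/C$, which gives the second. **Q.E.D.**

## Proof of Proposition 4

We use a version of the fiber contraction argument (Hirsch and Pugh 1970). Restrict $a$ to a small closed ball. We may then assume that $F_a(\bar S)\le1-\mu/2$, and that all $[\underline y_a,\bar y_a]$ lie in the interior of one compact subinterval of $(0,\bar S)$ on which $f_a$ is uniformly positive.

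Let $V_0=0$, build $Q_n$ and $\chi_n$ from $V_n$, and let $V_{n+1}=\min_yQ_n$ with minimizer $Y_n$. We suppress $a$, and write $\nabla^2\phi[\Delta]$ for the Hessian quadratic form.

Suppose $\nabla V_n$ is continuously differentiable in $(x,a)$. Since $V_n(x)=V_n(x^+)$, its derivatives agree at $x$ and $x^+$. We have
$$\nabla Q_n(u)\cdot\Delta=-p\Delta_m+\int\chi_n(u,\Delta,z)f_a(z)\,dz .$$
Split this integral at $u_1$ and $u_m$, and use the continuity of $f_a$, including at zero. It follows that $\nabla Q_n$ is continuously differentiable, with
$$\begin{aligned}
\nabla^2Q_n(u)[\Delta]={}&(h+p)f_a(u_m)\Delta_m^2+f_a(u_1)\big(\theta-\nabla V_n(N(u,u_1^+))\cdot\mathbf 1\big)\Delta_1^2\\
&+\int\nabla^2V_n(N(u,z))[\Delta^z]\,f_a(z)\,dz,\\
\partial_a\nabla Q_n(u)\cdot\Delta={}&\int\chi_n(u,\Delta,z)\,\partial_af_a(z)\,dz+\int\partial_a\nabla V_n(N(u,z))\cdot\Delta^z\,f_a(z)\,dz.
\end{aligned}\tag{EC.12}$$

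The minimizer is interior, and the curvature there is uniformly positive. By the implicit function theorem, $Y_n$ and $\nabla V_{n+1}$ are continuously differentiable. With $u=(x,Y_n(x))$ and $\tilde\Delta=(\Delta,\nabla Y_n(x)\cdot\Delta)$,
$$\begin{aligned}
\nabla^2V_{n+1}(x)[\Delta]&=\nabla^2Q_n(u)[\tilde\Delta]=\min_w\nabla^2Q_n(u)[(\Delta,w)],\\
\partial_a\nabla V_{n+1}(x)\cdot\Delta&=\partial_a\nabla Q_n(u)\cdot\tilde\Delta.
\end{aligned}\tag{EC.13}$$

We have $\|\Delta^z\|\le\|\Delta\|$, and Lemma EC.1(b) gives $\|\tilde\Delta\|=\|\Delta\|$. In particular, the minimum in (EC.13) may be restricted to $\|(\Delta,w)\|=\|\Delta\|$. Measure linear and quadratic forms by their largest absolute value on $\|\Delta\|\le1$. Then (EC.12) and (EC.13) show that the suprema $b_n$ of either second derivative satisfy $b_{n+1}\le C+(1-\mu/2)b_n$, so they are bounded. Since $V_n$ converges uniformly in $(x,a)$, so do $\nabla V_n$ and $Y_n$, and their limits are Lipschitz.

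Let $\omega$ be the limit, as $j\to\infty$, of the supremum of the distance between $\nabla^2V_n$ at $(x,a)$ and $\nabla^2V_{n'}$ at $(x',a')$, over $n,n'\ge j$ and $|x-x'|+|a-a'|\le1/j$. Compare the recursions at two such points. In the limit, the terms outside the integral agree, and so do the densities and the next states. The two vectors $\Delta^z$ differ only on a set of vanishing mass. Hence $\omega\le(1-\mu/2)\omega$, and $\omega=0$.

So $\nabla^2V_n$ converges uniformly, and then so do $\nabla^2Q_n$ and $\nabla Y_n$. The same argument now applies to $\partial_a\nabla V_n$. The limits are therefore continuously differentiable and satisfy (EC.12) and (EC.13).

Finally, at $a=0$ we have $\nabla_aY_a=-\nabla_a\partial_yQ_a/q$ and $\nabla_af_a(z)=f(z)\big(\beta(z)-\int_0^z\beta\,d\Lambda\big)$. The function $\chi$ vanishes for $z>\bar S$, so Fubini's theorem gives
$$\int\chi(z)\nabla_af_a(z)\,dz=\int\beta(z)\int_{(z,\infty)}[\chi(z)-\chi(z')]\,dF(z')\,d\Lambda(z).$$
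Iterating the mixed-derivative recursion yields (5) and (6). The function $\psi$ is bounded because $\|\Delta_{(t)}\|\le1$ and $\mathbb E\sigma=1/\mu$. **Q.E.D.**

## Proof of Theorem 3

Both bounds use the following averaging lemma.

**Lemma EC.5.** *Under Assumptions 1 and 3, let a policy, possibly dependent on $T$, have $\mathcal R_T=O(\log T)$. Then, for $t\le T$,*
$$\mathbb E\sum_{i\le t}\|u_i-u_i^*\|\le C\sqrt{t\log T}.\tag{EC.14}$$
*For continuous $\varphi$ and bounded $\phi,\phi'$,*
$$\frac1{\log T}\sum_{t\le T}\frac{\mathbb E\varphi(x_t)}t\to\mathbb E\varphi(X),$$
$$\frac1{\log T}\sum_{t\le T}\frac{\mathbb E[\varphi(x_t)M_t(\phi)M_t(\phi')]}{t^2}\to\mathbb E\varphi(X)\int\phi\phi'G\,d\Lambda .$$

*Proof.* Minimizers are unique, so Lemma EC.1 gives
$$\|u_t-u_t^*\|\le e_t+\|u_{t-1}-u_{t-1}^*\|\,\mathbb 1(D_{t-1}\le\bar S).$$
By (3) and (EC.9), $\|e\|_{2,T}^2=O(\log T)$. This proves (EC.14). Summing over dyadic blocks then gives $\sum_{t\le T}t^{-1}\mathbb E\|u_t-u_t^*\|=O(\sqrt{\log T})$.

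The martingale $M_t(\phi)$ has bounded increments, so $M_t(\phi)/\sqrt t$ is bounded in $L^4$. We may therefore replace $\varphi(x_t)$ by $\varphi(x_t^*)$ in both averages. The first limit follows.

In the second, we may also replace $M_t$ by $M_{t'}$ with $t'=t-\lfloor\sqrt t\rfloor$. Then $\mathbb E_{t'}\varphi(x_t^*)\to\mathbb E\varphi(X)$ uniformly. By (EC.5), (EC.14) and the boundedness of $f$,
$$\mathbb E[M_{t'}(\phi)M_{t'}(\phi')]=\sum_{i<t'}\mathbb E\int_0^{y_i}\phi\phi'\,dF=t\int\phi\phi'G\,d\Lambda+O(\sqrt{t\log T}).$$
The error term contributes $O(\sqrt{\log T})$ to the sum. **Q.E.D.**

**Positivity of $\kappa$.** Fix $z<\underline y$, so that $G(z)>0$, and suppose $\psi(X,z)=0$ almost surely. The empty state has positive stationary mass, so $\psi(x_t,z)=0$ almost surely along the trajectory from it.

Adding $w$ to the last coordinate of $\Delta_{(t)}$ changes the expected remaining sum in (6) by $-w\,q(x_t)\psi(x_t,z)=0$. We may therefore let this coordinate copy the preceding one for all $t\ge2$. Every $\Delta_{(t)}$ is then a nondecreasing vector of zeros and ones.

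As in the proof of Theorem 1, $\chi(u_t,\Delta_{(t)},\cdot)$ is then nonincreasing, so each summand in (6) is nonnegative. The first is at least $(h+p)\mu$. This contradicts $\psi(0,z)=0$. Since $\Lambda([0,\underline y))>0$, we get $\kappa>0$.

**Finite-dimensional families.** Let $z^\dagger=\sup\{z:G(z)>0\}$. Fix $z^\circ<z^\dagger$ with $F(z^\circ)>0$, and divide $[0,z^\circ]$ into intervals $E_1,\dots,E_n$ of equal $\Lambda$-mass. Put $\phi_i=\mathbb 1_{E_i}/G$ and $v_i=\int\phi_i\,d\Lambda$. Choose continuous $\beta_i\ge0$ that vanish outside $E_i$ and satisfy $\int\beta_i\,d\Lambda=1$. Define
$$b_i(x)=\int\psi(x,\cdot)\beta_i\,d\Lambda,\qquad\kappa_\beta=\frac12\sum_iv_i\,\mathbb E[q(X)b_i(X)^2].$$
The $b_i$ are continuous by Proposition 4. We will take the following limits, in this order:
$$\beta_i\to\phi_i/v_i\text{ in }L^2(\Lambda),\qquad n\to\infty,\qquad z^\circ\uparrow z^\dagger.\tag{EC.15}$$
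Under the first, $v_i\int\beta_i^2G\,d\Lambda\to1$. Also $\sum_iv_ib_i(x)^2$ tends to the squared norm of the projection of $\psi(x,\cdot)$ onto the span of the $\mathbb 1_{E_i}$ in $L^2([0,z^\circ],d\Lambda/G)$. Bounded and monotone convergence then give $\kappa_\beta\to\kappa$, where for now $\kappa$ may be infinite.

**Proof of (b).** Let $\kappa'$ be the supremum in (b), and assume that it is finite. Take $r$ so small that $F_a\in\mathcal N_\eta(F)$ for $|a|\le r$. Draw $a$ from a smooth density $w$ supported in this ball with finite Fisher information.

Let $P_t(a)$ be the likelihood ratio of the observations before period $t$, and let $Z_t=\nabla_a\log(w(a)P_t(a))$. Then
$$Z_{t,i}=\partial_i\log w(a)+M_t^a\big(\beta_i/(1+a\cdot\beta)\big),$$
where $M^a_t$ is defined like $M_t$ with the hazard of $F_a$.

Fix $B>0$. Let $d_t=y_t-Y_a(x_t)$, let $\check d_t$ be its projection onto $[-B/\sqrt t,B/\sqrt t]$, and put
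$$\xi_t=\frac1t\sum_iv_ib_i(x_t)Z_{t,i}.$$
Given the observations and the policy's random seed, $x_t$ and $y_t$ do not depend on $a$. We use $\frac12\check d_t^2\ge\check d_t\xi_t-\frac12\xi_t^2$, and integrate the cross term by parts in $a$, as in the van Trees inequality. This gives
$$\frac12\mathbb E[q(x_t)\check d_t^2]\ge\frac1t\,\mathbb E\Big[\mathbb 1\big(|d_t|<\tfrac B{\sqrt t}\big)\,q(x_t)\sum_iv_ib_i(x_t)\,\partial_{a_i}Y_a(x_t)\Big]-\frac12\mathbb E[q(x_t)\xi_t^2].$$

Sum over $t\le T$ and divide by $\log T$. The terms containing $\nabla\log w$ are $O(t^{-3/2})$ and so vanish in the limit. Conditionally on $a$, the remaining normalized sums are bounded uniformly in $a$ and $T$. By Fatou's lemma, we may thus pass to the limit for each $a$ separately. Three facts identify the limit.

- By convexity, $A_a(x_t,y_t)\ge A_a(x_t,Y_a(x_t)+\check d_t)$. By Taylor's theorem and Proposition 4, the upper limit of the left side is at most $(1+\varepsilon_r)\kappa'$, where $\varepsilon_r\to0$ as $r\to0$.
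- By (EC.9), $\sum_tt^{-1}\mathbb P_a(|d_t|\ge B/\sqrt t)\le C(\kappa'+o(1))B^{-2}\log T$. Dropping the indicator therefore costs $O(B^{-2})$.
- Lemma EC.5 applies under $F_a$ to the two remaining sums.

As $a\to0$, $Y_a\to Y$ uniformly and $F_a\to F$ in total variation, while the probability of emptying stays bounded below. So the stationary laws converge weakly, and $G_a\to G$ at continuity points of $G$. Let $B\to\infty$ and then $r\to0$. Since the $\beta_i$ live on disjoint sets, we obtain
$$\kappa'\ge\sum_i\Big(v_i-\frac{v_i^2}2\int\beta_i^2G\,d\Lambda\Big)\mathbb E[q(X)b_i(X)^2].$$
The limits (EC.15) give $\kappa'\ge\kappa$.

For CRP and small $\eta$, Theorem 2(c) shows that $\kappa'$ is finite. Hence $\kappa<\infty$.

**Proof of (a).** We approximate the estimate in each cycle by a member of the family $F_a$. Below, $C$ does not depend on $z^\circ$, $n$ or $\beta$, while $C'$ may depend on $z^\circ$.

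*Step 1: counts below $z^\circ$.* By Theorem 2(c), Lemma EC.5 applies to CRP. From (EC.14) with $T=t$ and (EC.11), for fixed $z$ and $\varepsilon>0$,
$$\mathbb P\big(G(z+\varepsilon)-\varepsilon\le R_t(z)/t\le G(z-\varepsilon)+\varepsilon\big)=1-O(t^{-1/3}).$$
A union bound over dyadic times then gives $c_0>0$ such that
$$\mathbb P\big(R_\tau(z^\circ)<c_0\tau\text{ for some }\tau\ge t\big)=O(t^{-1/3}).\tag{EC.16}$$
Also $\mathbb P(t-\tau(t)\ge j)\le(1-\mu)^j$. So $R_{\tau(t)}(z)/t\to G(z)$ in probability at continuity points of $G$.

Let $\mathcal G_t$ be the event that $\tau(t)\ge t/2$ and $R_{\tau(t)}(z^\circ)\ge c_0\tau(t)$. Its probability tends to one. For an interval $E\subseteq[0,z^\circ]$, put
$$\omega_t(E)=\sum_{k:\ c_0t/4\le2^k\le t}2^{-k}O_k(E).$$
On $\mathcal G_t$, as in (EC.8), $\omega_t(E)$ bounds both $|(\hat\Lambda_t-\Lambda)(I)|$ and $|M_{\tau(t)}(I)|/t$ for all intervals $I\subseteq E$. By Lemma EC.2(a), any $n'$ disjoint such intervals $E'$ of equal mass satisfy
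$$\limsup_{t\to\infty}\ t^2\,\mathbb E\max_{E'}\omega_t(E')^4\le C'/n'.\tag{EC.17}$$

*Step 2: the fitted parameter.* Fix a small radius $r$. Set $a_{t,i}=(\hat\Lambda_t-\Lambda)(E_i)$ if $R_{\tau(t)}(z^\circ)\ge c_0\tau(t)$ and the resulting vector has length at most $r$. Otherwise set $a_t=0$. The vector $a_t$ is constant within a cycle, and $\sqrt t\,a_t$ is bounded in $L^4$ by Step 1. We claim that
$$\sqrt t\,\big(a_{t,i}-M_t(\phi_i)/t\big)\to0\quad\text{in }L^2.\tag{EC.18}$$

By the $L^4$ bounds, convergence in probability suffices. The probability that $a_t$ is reset to zero vanishes, and $M_t(\phi_i)-M_{\tau(t)}(\phi_i)$ is bounded in probability. It remains to treat $t^{-1}\int_{E_i}\vartheta_t\,dM_{\tau(t)}$, where $\vartheta_t=t/R_{\tau(t)}-1/G$.

On $\mathcal G_t$, $\vartheta_t$ is a difference of two monotone functions bounded by $C'$. Divide $E_i$ into $n'$ intervals $E'$ of equal mass, and pick a continuity point $z_{E'}$ of $G$ in each. Integrating over level sets bounds the term in absolute value by
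$$\sum_{E'}|\vartheta_t(z_{E'})|\,\omega_t(E')+C'\max_{E'}\omega_t(E').$$
Multiply by $\sqrt t$. The sum tends to zero in probability, and (EC.17) makes the maximum arbitrarily small for large $n'$. This proves (EC.18).

Let $\tilde y_t=Y_{a_t}(x_t)$. By Proposition 4, uniformly in the state,
$$A(x_t,\tilde y_t)=\tfrac12q(x_t)\big(b(x_t)\cdot a_t\big)^2+o(|a_t|^2).$$
Since $\int\phi_i\phi_jG\,d\Lambda=v_i\mathbb 1(i=j)$, (EC.18) and Lemma EC.5 give
$$\mathbb E\sum_{t\le T}A(x_t,\tilde y_t)=(\kappa_\beta+o(1))\log T.\tag{EC.19}$$

*Step 3: the remainder.* Let $\tilde\epsilon_t=\sup_{z\le y_t}|\hat F_t(z)-F_{a_t}(z)|\le1$. Choose $r$ so small that, for $|a|\le r$, we have $f_a\le(1-\mu)^{-1/4}f$ and (EC.9) holds for $F_a$ with $\alpha=1$ and a common constant.

Apply Theorem 1 to the pair $(\hat F_t,F_{a_t})$, and call the slopes $\tilde g_t$. Then $|y_t-\tilde y_t|\le C\tilde g_t$ and, as in (EC.10),
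$$\tilde g_t\le\Gamma\tilde\epsilon_t+(1-\mu)^{1/4}(\mathbb E_t\tilde g_{t+1}^2)^{1/2}.$$
Hence
$$\|y-\tilde y\|_{2,T}\le C(1+\|\tilde\epsilon\|_{2,T}).\tag{EC.20}$$

When $a_t$ is not reset, the cumulative hazard of $F_{a_t}$ agrees with $\hat\Lambda_t$ at the end of each $E_i$. So on $\mathcal G_t$,
$$\tilde\epsilon_t\le2\max_i\omega_t(E_i)+\epsilon_t((z^\circ,\bar S])+\bar\omega_t\,\mathbb 1(\bar\omega_t>r),\qquad\bar\omega_t:=\sum_i\omega_t(E_i).$$
The last term covers a reset, and its second moment is $O(t^{-2})$.

Off $\mathcal G_t$ there are two cases. Periods with $\tau(t)<t/2$ contribute $O(1)$ to $\|\tilde\epsilon\|^2_{2,T}$. In the other periods, $a_t=0$ and $\tilde\epsilon_t\le\epsilon_t$. Those with $t\le\log^{30}T$ contribute $O(\log\log T)$ by Proposition 3(c). The later ones contribute $O(\log^4T\cdot\log^{-5}T)$, by (EC.7), Lemma EC.3, (EC.16) and the Cauchy–Schwarz inequality.

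With (EC.17) and Proposition 3(c), we conclude that
$$\limsup_{T\to\infty}\frac{\|\tilde\epsilon\|_{2,T}^2}{\log T}\le\frac{C'}{\sqrt n}+C\Lambda((z^\circ,z^\dagger]).\tag{EC.21}$$

*Step 4: conclusion.* We have $|\partial_yA(x,y)|\le C|y-Y(x)|\le C\sqrt{A(x,y)}$, so $\sqrt{A(x,\cdot)}$ is Lipschitz uniformly in $x$. The triangle inequality and (EC.19)–(EC.21) give
$$\limsup_{T\to\infty}\left|\sqrt{\frac{\mathcal A_T}{\log T}}-\sqrt{\kappa_\beta}\right|\le C\left(\frac{C'}{\sqrt n}+\Lambda((z^\circ,z^\dagger])\right)^{1/2}.$$
Under the limits (EC.15), the right side tends to zero and $\kappa_\beta\to\kappa$. By (3), $\mathcal R_T/\log T\to\kappa$. **Q.E.D.**
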